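# The Optimal Structural Bootstrap for Respondent-Driven Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Respondent-driven sampling (RDS) surveys hidden populations through chains of peer referral. The tree bootstrap and the neighbourhood bootstrap produce standard errors for RDS by looking only at the recruitment tree, so that one set of replicates serves every attribute. We determine how accurate any bootstrap with this property can be. Suppose that $n$ respondents descend from $s$ seeds with $c$ recruits per recruiter, and that the network mixes at rate $\lambda$, with $\theta=c\lambda^2<1$. The smallest worst-case mean squared error for the scaled variance of the RDS-II estimator is $\min(s^{-1},n^{-\beta})\,n^{o(1)}$, where
$$\beta=\frac{\pi(1-\theta)}{\pi(1-\theta)+\operatorname{AGM}(1,\theta)\log c}$$
and AGM is the arithmetic–geometric mean. We construct a bootstrap with positive weights that attains this rate. With a fixed number of seeds, an estimator that is not a bootstrap is polynomially more accurate for every $\theta\in(0,1)$.

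## 1 Introduction

In respondent-driven sampling (Heckathorn, 1997), a few *seeds* receive coupons with which to recruit acquaintances, who recruit in turn over several *waves*. Prevalence is commonly estimated by the RDS-II estimator (Volz and Heckathorn, 2008). When recruitment is modelled as a Markov chain indexed by a tree, its variance is of order $1/n$ below the threshold $c\lambda^2=1$ (Rohe, 2019; see also Li and Rohe, 2017).

Estimating this variance is difficult. Some bootstraps fit a model to the attribute under study, either a first-order chain (Salganik, 2006) or a chain with latent groups (Fellows, 2026). The tree bootstrap (Baraff et al., 2016) and the neighbourhood bootstrap (Yauck et al., 2020) instead generate replicates from the recruitment tree alone. Yauck et al. stress that such replicates can be used for many attributes at once. We call these bootstraps *structural*.

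Previous theory asks whether a particular scheme is consistent: see Green et al. (2020), Yauck et al. (2020) and, for general network dependence, Kojevnikov (2021). We know of no optimal rate, or lower bound, for the class of all structural bootstraps. The closest analogue is in time series. There the tapered block and dependent wild bootstraps reach mean squared error $n^{-4/5}$ (Paparoditis and Politis, 2001; Shao, 2010), while a signed combination of two nonnegative estimators reaches nearly $n^{-1}$ under geometric mixing (Politis and Romano, 1995).

In this paper, we ask what it costs to resample without looking at the attributes, and we find the exact exponent for every balance of seeds and waves. Section 2 gives the model. Section 3 presents an optimal bootstrap and the main results. Section 4 compares existing methods with this benchmark. The proofs, given in the Appendix, borrow two general ideas. One is convex duality for linear functionals (as in Donoho, 1994). The other is that harmonic measure governs the stability of analytic continuation (see Demanet and Townsend, 2019; Trefethen, 2020).

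## 2 Methods

### 2.1 Sampling design and assumptions

The population is a finite, connected, simple graph with $N$ nodes, degrees $d_i$ and attribute $Z_i\in\{0,1\}$. Let $P$ be the transition matrix of its simple random walk, with stationary law $\pi_i\propto d_i$.

We use the design of Yauck et al. (2020, Section 3.2). The recruitment forest consists of $s\ge1$ complete $c$-ary trees with waves $0,\dots,h$, where $c\ge2$ and $h\ge1$. Each tree has $r_h=(c^{h+1}-1)/(c-1)$ members, and $n=sr_h$. Respondent $u$ occupies node $X_u$. Seeds are independent draws from $\pi$. Given the earlier waves, each recruit $u$ is drawn independently from $P(X_{u^-},\cdot)$, where $u^-$ is the recruiter. We write $g_u$ for $g(X_u)$.

Fix $\lambda\in(0,1)$, $M\ge2$ and $\Delta\ge1$. Let $\mathcal G$ contain all populations, of any size and with any attribute, such that
$$\frac{\max_i d_i}{\min_i d_i}\le\Delta,\qquad \max_i\sum_j|P^t_{ij}-\pi_j|\le M\lambda^{t-1}\quad(t\ge1).\tag{1}$$
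The nontrivial eigenvalues of $P$ then lie in $[-\lambda,\lambda]$. Conversely, every network with this property satisfies (1) for some $M$ and $\Delta$. Unless stated otherwise, $\theta=c\lambda^2<1$. Limits are taken as $n\to\infty$ along any sequence of pairs $(s,h)$, with $c,\lambda,M,\Delta$ fixed.

### 2.2 The RDS-II estimator

The prevalence $\mu=N^{-1}\sum_iZ_i$ is estimated by
$$\hat\mu=\frac{\sum_uZ_u/d_u}{\sum_u1/d_u}.$$
Our target is $\sigma_n^2=n\operatorname{Var}(\hat\mu)$.

Let $w_i=\bar d/d_i$, where $\bar d$ is the population mean degree, and let $f=w(Z-\mu)$. Under $\pi$, these have means $1$ and $0$. By reversibility, two respondents in the same tree satisfy
$$\operatorname{Cov}(f_u,f_v)=\int x^{\operatorname{dist}(u,v)}\,d\nu(x),$$
where $\nu$ is a positive measure on $[-\lambda,\lambda]$ of mass at most $\Delta^2$ (Rohe, 2019). As checked in the Appendix,
$$\sigma_n^2=\int D_h\,d\nu+O(n^{-1/2}),\qquad D_h(x)=\frac1{r_h}\sum_{u,v\text{ in one tree}}x^{\operatorname{dist}(u,v)},\tag{2}$$
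and $D_h(x)\to(1+x)^2/(1-cx^2)$ as $h\to\infty$.

### 2.3 Structural bootstraps

A *structural bootstrap* consists of a constant $a>0$ and random weights $W_u\ge0$, not all zero, that are independent of the data. The constant and the law of the weights may depend on the forest and on $\lambda,M,\Delta$. The replicate and the variance estimator are
$$\hat\mu^*=\frac{\sum_uW_uZ_u/d_u}{\sum_uW_u/d_u},\qquad \hat v=a\operatorname{Var}_*(\hat\mu^*),$$
where $*$ refers to the weights. This class includes the tree and neighbourhood bootstraps, block bootstraps, subsampling and jackknives. The risk of any variance estimator is
$$\mathcal R(\hat v)=\sup_{\mathcal G}\mathrm E\,(n\hat v-\sigma_n^2)^2 .$$

## 3 An optimal bootstrap variance estimator

Set
$$\kappa=\frac{\pi(1-\theta)}{\operatorname{AGM}(1,\theta)},\qquad\beta=\frac{\kappa}{\kappa+\log c}.$$

### 3.1 The corrected block bootstrap

We reweight whole subtrees, in the spirit of the nonoverlapping blocks of Carlstein (1986). A small perturbation of the waves inside each subtree then accounts for the dependence between subtrees. Generating replicate weights from a prescribed quadratic form is a standard survey device (see Beaumont and Patak, 2012). The work lies in choosing the form.

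Let $k=\min\{h,\lfloor\log n/(\kappa+\log c)\rfloor\}$. The *blocks* are the $J=sc^{h-k}$ subtrees rooted in wave $h-k$. If $k=h$, set $\eta=0$ and use no correction. Otherwise set $\eta=k^{-2}$ and, with $z=\sqrt c\,x$, define
$$H_{ij}(z)=z^{|i-j|}-z^{i+j+2}\quad(0\le i,j\le k),\qquad A(x)=\frac{1-x^2}{1-z^2}H(z).$$
Choose a positive semidefinite matrix $\Lambda$ minimizing
$$\sup_{|x|\le\lambda}\big|(1-\eta^2)D_k(x)+\eta^2\operatorname{tr}\{\Lambda A(x)\}-D_h(x)\big|.\tag{3}$$
This convex problem does not involve the data. A replicate is generated as follows, with all draws independent.

1. For each block $v$, let $\zeta_v$ equal $-1/2$ with probability $4/5$ and $2$ otherwise. It has mean zero and variance one.
2. Let $\xi_v$ be $\Lambda^{1/2}$ times a vector of independent fair signs. Let $\bar\xi_v$ be its average over the $c$ blocks whose roots have the same recruiter as $v$. For $u$ at depth $i$ in block $v$, put
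$$\delta_u=\eta\Big\{\frac{n}{J(1-1/c)}\Big\}^{1/2}c^{-i/2}(\xi_{v,i}-\bar\xi_{v,i}).$$
Put $\delta_u=0$ outside the blocks, and everywhere if $k=h$.
3. Let $e_u$ be the largest possible value of $|\delta_u|$, and let $\bar e=n^{-1}\sum_ue_u$. With $\chi^2=(1-\eta^2)n/(Jr_k)$, put
$$W_u=1+e_u-\bar e+\chi\zeta_v+\delta_u,$$
omitting $\chi\zeta_v$ outside the blocks.

We show that $W_u\ge1/4$ for large $n$. No rescaling is needed, so $a=1$.

### 3.2 Optimality of the corrected block bootstrap

**Theorem 1 (Optimal rate).** *Let $\theta<1$.*

1. *Every sequence of structural bootstraps satisfies $\mathcal R(\hat v)\ge\min(s^{-1},n^{-\beta})\,n^{-o(1)}$.*
2. *The corrected block bootstrap satisfies $\mathcal R(\hat v)\le\min(s^{-1},n^{-\beta})\,n^{o(1)}$.*

Thus reweighting entire seed trees is rate-optimal when $s\ge n^\beta$. Below this level, the optimal exponent does not depend on the number of seeds. The lower bound needs only regular networks with two equal communities, where the attribute is community membership.

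The construction also gives valid percentile intervals.

**Corollary 1.** *Along any sequence in $\mathcal G$ with $\liminf\sigma_n^2>0$, the corrected block bootstrap satisfies*
$$\sup_{t\in\mathbb R}\big|\mathrm P_*(\hat\mu^*-\hat\mu\le t)-\mathrm P(\hat\mu-\mu\le t)\big|\to0\quad\text{in probability.}$$

In contrast with time series, signed combinations of moderate size do not improve the exponent. Let $\mathrm E_0$ denote expectation when degrees are equal and the $Z_u$ are independent fair coins.

**Corollary 2.** *(a) The lower bound of Theorem 1 holds for every deterministic real combination $\sum_la_l\hat v_l$ of structural bootstrap estimators with $\sum_l|a_l|\,\mathrm E_0(n\hat v_l)\le n^{o(1)}$.*

*(b) If $\theta\ge1$, every sequence of structural bootstraps has risk at least $s^{-1}n^{-o(1)}$.*

The obstruction belongs to the bootstrap and not to the data. Let $I=[-\sqrt\theta,\sqrt\theta]$. Let $\Omega$ be harmonic on $\{|z|<c^{1/4}\}\setminus I$, with boundary values $0$ on $I$ and $1$ on the circle. Put $\alpha=\min_{|z|=1}\Omega(z)$.

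**Theorem 2 (Cost of structural resampling).** *Let $\theta<1$ and let $s$ be fixed. There is a variance estimator with risk at most $n^{-\alpha+o(1)}$, and $\alpha>\beta$. As $\theta\uparrow1$, one has $\beta\sim\pi(1-\theta)/\log c$, whereas $\alpha$ is at least a constant multiple of $\sqrt{1-\theta}$.*

We do not claim that $\alpha$ is the best exponent among all estimators.

## 4 Comparison with existing methods

### 4.1 Values of the exponent

Table 1 shows that the attainable accuracy deteriorates well before the threshold.

**Table 1.** The exponent $\beta$.

| | $\theta=0.1$ | $0.25$ | $0.5$ | $0.75$ | $0.9$ |
|---|---|---|---|---|---|
| $c=2$ | 0.91 | 0.86 | 0.76 | 0.57 | 0.32 |
| $c=3$ | 0.86 | 0.79 | 0.66 | 0.45 | 0.23 |
| $c=6$ | 0.79 | 0.70 | 0.55 | 0.33 | 0.16 |

### 4.2 Biases of the variance estimators

Take a regular two-community network with recruiter–recruit correlation $x$, so that $\sigma_n^2=D_h(x)/4$.

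The neighbourhood bootstrap averages $(n-s)/c$ resampled means of sibling groups. Each observed group mean has variance $\{1+(c-1)x^2\}/(4c)$, so
$$\mathrm E(n\hat v)\le\frac n{n-s}\cdot\frac{1+(c-1)x^2}{4}.$$
For $c=3$, $x=1/2$ and $h\to\infty$, this bound is asymptotically one sixth of the truth, however many seeds there are. The consistency theorem in the arXiv version of Yauck et al. (2020) therefore cannot hold as stated. Its proof identifies the limit of the sample variance with the asymptotic variance of the mean.

In the tree bootstrap, $W_u$ given $W_{u^-}$ is binomial with parameters $cW_{u^-}$ and $1/c$. Each wave therefore adds $1-1/c$ to $\operatorname{Var}_*(W_u)$. At $x=0$,
$$\mathrm E(n\hat v)/\sigma_n^2=n^{-1}\sum_u\operatorname{Var}_*(W_u)=(1-1/c)h+O(1).$$
This agrees with the overestimation that Yauck et al. observed in simulations.

## 5 Conclusion

Replicates that ignore the attributes can estimate the RDS-II variance consistently throughout the subcritical range. With few seeds, their best error exponent is exactly $\beta$, and other estimators do better. These results are asymptotic and concern complete trees, stationary seeds and sampling with replacement. The optimal scheme needs a bound $\lambda$, and we have not studied its finite-sample behaviour. The corresponding exponent for irregular trees remains open.

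## Appendix

Throughout, $z=\sqrt c\,x$, so that $|x|\le\lambda$ corresponds to $z\in I$ for real $x$. For random variables, $\|\cdot\|_p$ is the $L^p$ norm. Constants $C$ do not depend on $s$, $h$ or the member of $\mathcal G$.

### Preliminary results

**Proposition 1.** *(a) Let $g$ have $\pi$-mean zero and $|g|\le C$. Its sum over the descendants at a given depth of a respondent has $L^4$ norm at most $C$ times the square root of the number of terms. The same holds for its sum over a wave, a block or the whole sample.*

*(b) If $Y_v$ is the same function of the subtree rooted at $v$, for each of the $J$ members of a wave, then $\operatorname{Var}(\sum_vY_v)\le J\operatorname{Var}(Y_v)/(1-\theta)$.*

*Proof.* By (1), $\|P^jg\|_\infty\le C\lambda^j$. The sum at depth $i$ below $v$ equals
$$c^iP^ig(X_v)+\sum_{j=1}^ic^{i-j}\sum_{u\text{ at depth }j}\{P^{i-j}g(X_u)-P^{i-j+1}g(X_{u^-})\}.$$
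Each inner sum has conditionally independent, centred terms, so its $L^4$ norm is at most $Cc^{j/2}\lambda^{i-j}$. The total is at most $Cc^{i/2}\sum_j\theta^{(i-j)/2}$. Independence of the trees and geometric summation over depths give the rest of (a).

For (b), the $Y_v$ are independent given the wave. Their conditional means have correlation at most $\lambda^{2l}$ at distance $2l$, and at most $c^l$ members of the wave lie at that distance from $v$. Now use the law of total variance. ∎

With bars denoting sample means, $\hat\mu-\mu=\bar f+\bar f(1-\bar w)/\bar w$. The last term has $L^2$ norm $O(1/n)$ by (a), which proves (2).

For a data vector $y$ and a block $v$ of height $k$, let $S_v(y)$ be the block total. Let $L_v(y)$ be the vector whose $i$th entry is $c^{-i/2}$ times the total at depth $i$. For $k<h$, let $\bar L_v$ be its average over the $c$ sibling blocks. For any symmetric $\Lambda$, put
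$$Q_\Lambda(y)=\frac1{J(1-1/c)}\sum_v(L_v-\bar L_v)^\top\Lambda(L_v-\bar L_v).$$
Let $\Sigma_x$ be the $n\times n$ matrix with entries $x^{\operatorname{dist}(u,v)}$ within trees and zero between trees.

**Proposition 2.**

*(a) For complex $|z|\le1$, the operator norm of $\Sigma_x$, and hence $|D_h(x)|$, is at most $2(h+1)^2$.*

*(b) For $c^{-1/4}\le|z|\le1$, one has $|(1-z^2)D_h(x)-(1+x)^2|\le C|z|^{2h}$.*

*(c) At most $4nc^{\ell/2}$ ordered pairs of respondents are at distance $\ell$.*

*(d) $\mathrm E\,Q_\Lambda(f)=\int\operatorname{tr}\{\Lambda A(x)\}\,d\nu(x)$.*

*Proof.* Let $(Ry)_u=y_{u^-}$, with value zero at seeds. Let $E_x$ be diagonal, with entries $1$ at seeds and $1-x^2$ elsewhere. Summing over common ancestors gives
$$\Sigma_x=(\mathrm{Id}-xR)^{-1}E_x(\mathrm{Id}-xR^\top)^{-1}.\tag{4}$$
Since $\|R\|=\sqrt c$ and $R^{h+1}=0$, part (a) follows.

For (b), let $g_j=\sum_{i=0}^j(cx)^i$. By (4),
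$$c^{-h}r_hD_h=c^{-h}g_h^2+(1-x^2)\sum_{j<h}c^{-j}g_j^2,\qquad c^{-j}g_j^2=\frac{cz^{2j+2}-2cx^{j+1}+c^{-j}}{(cx-1)^2}.$$
For $|z|<1$, summing the geometric series yields
$$(1-x^2)\sum_{j\ge0}c^{-j}g_j^2=\frac c{c-1}\cdot\frac{(1+x)^2}{1-z^2}.$$
In the stated annulus, $|cx|\ge c^{1/4}>1$, and both $|x|$ and $1/c$ are at most $|z|^2$. Hence $c^{-h}g_h^2$ and $(1-z^2)\sum_{j\ge h}c^{-j}g_j^2$ are $O(|z|^{2h})$. Finally, $c^{-h}r_h=(1-c^{-h-1})c/(c-1)$. Continuity covers $|z|=1$.

For (c), a pair at depths $i$ and $\ell-i$ below its last common ancestor requires that ancestor to have height at least $\max(i,\ell-i)$. At most $nc^{-j}$ respondents have height at least $j$. The count is thus at most $n\sum_ic^{\min(i,\ell-i)}\le4nc^{\ell/2}$.

For (d), by linearity it suffices to treat data with covariance $\Sigma_x$. By (4), we may write $y_u=xy_{u^-}+\epsilon_u$ at recruits, with uncorrelated innovations of variance $1-x^2$. The common recruiter cancels from $L_v-\bar L_v$. What remains of $L_{v,i}$ is $\sum_{j\le i}z^{i-j}L_{v,j}(\epsilon)$. These vectors are uncorrelated across blocks and have covariance $A(x)$. ∎

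By the maximum principle, (b) also gives the limit of $D_h$ stated after (2).

Let $\omega$ be harmonic on $\{|z|<1\}\setminus I$, with boundary values $1$ on $I$ and $0$ on the unit circle.

**Proposition 3.** *The ratio $\omega(z)/\log(1/|z|)$ extends continuously to the unit circle. There it equals*
$$|\nabla\omega(z)|=\frac{4\operatorname{AGM}(1,\theta)}{\pi|1-\theta z^2|}\le\frac4\kappa,$$
*with equality exactly at $z=\pm1$.*

*Proof.* Consider $\operatorname{Re}\int_z^1\{(y^2-\theta)(1-\theta y^2)\}^{-1/2}dy$. On the unit circle, the square root is $y|1-\theta y^2|$. The differential is therefore purely imaginary along the circle, as it is along $I$. So the function is single-valued, vanishes on the circle, is constant on $I$, and is harmonic across the circle.

By the substitution $y\mapsto1/y$, its value on $I$ is half the integral from $\sqrt\theta$ to $1/\sqrt\theta$. Gauss's formula
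$$\int_b^a\frac{dy}{\sqrt{(y^2-b^2)(a^2-y^2)}}=\frac{\pi}{2\operatorname{AGM}(a,b)}$$
shows that this value is $\pi/\{4\operatorname{AGM}(1,\theta)\}$. Dividing by it gives $\omega$, and the claims follow. ∎

### Proof of Theorem 1, part 1

We show that the expected bootstrap variance is a polynomial that obeys different bounds on the two sides of the unit circle. We then compare these bounds at $z=1$.

*Step 1: test networks.* Let $q$ be prime and $1\le j\le q$. Let $G_j$ be the graph on $\mathbb F_q^2$ that joins two distinct points when the line through them has slope in $\{1,\dots,j\}$. It has degree $j(q-1)$, and its eigenvalues on nonconstant characters are $-j$ or $q-j$.

On two copies of $\mathbb F_q^2$, use $G_q$ within copies and $G_j$ between copies, or the reverse. The walk has eigenvalues $1$ and $x=\pm(q-j)/(q+j)$, and all others have modulus at most $2/(q-1)$. The common degree $d$ satisfies $N/d\le4$. For large $q$ and $|x|\le\lambda$, Cauchy–Schwarz bounds the sum in (1) by $\sqrt{N/d}\,\lambda^{t-1}$, so the network is in $\mathcal G$. The available values of $x$ include $0$ and are dense in $[-\lambda,\lambda]$.

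Let $Z$ indicate one copy, and put $Y=2Z-1$. Then $(Y_u)$ has covariance $\Sigma_x$, and $\sigma_n^2=D_h(x)/4$. At $x=0$, the $Y_u$ are independent fair signs.

*Step 2: three bounds.* Since degrees are equal, $n\hat v=Y^\top KY/4$, where
$$K=na\operatorname{Cov}_*\Big(W\big/\sum_uW_u\Big)$$
is deterministic and positive semidefinite. Put $p(x)=\operatorname{tr}(K\Sigma_x)=\sum_{\ell\le2h}p_\ell x^\ell$ and $\varepsilon=4\mathcal R(\hat v)^{1/2}$. We may assume $\varepsilon<1$. Bounding the bias gives
$$|p(x)-D_h(x)|\le\varepsilon\qquad(z\in I).\tag{5}$$

The trace norm of $K$ is $\operatorname{tr}K=p(0)\le2$. From now on we use only that it is at most $n^{o(1)}$. Proposition 2(a) gives
$$|p(x)|\le n^{o(1)}\qquad(|z|\le1).\tag{6}$$

At $x=0$, we have $\operatorname{Var}(Y^\top KY)=2\sum_{u\ne v}K_{uv}^2\le\varepsilon^2$. Cauchy–Schwarz and Proposition 2(c) give
$$|p_\ell|\le2\sqrt n\,\varepsilon\,c^{\ell/4}\qquad(\ell\ge1).\tag{7}$$
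Since $D_h(\lambda)-D_h(0)\ge\lambda$ and $\lambda c^{1/4}<1$, (5) and (7) imply $\sqrt n\,\varepsilon\ge1/C$.

*Step 3: comparison at $z=1$.* Define the polynomial
$$g(z)=(1+x)^2-(1-z^2)p(x).$$
Whatever the bootstrap, $g(1)>1$.

By (6), $|g|\le n^{o(1)}$ on $|z|=1$. By (7), $|g|\le n^{o(1)}\sqrt n\,\varepsilon$ on $|z|=c^{1/4}$. Hadamard's three-circles theorem yields
$$|g(z)|\le n^{o(1)}|z|^{m_+}\quad(1\le|z|\le c^{1/4}),\qquad m_+=\frac{4\log(\sqrt n\,\varepsilon)}{\log c}.$$

Inside the unit disc, (5), (6), Proposition 2(a) and the maximum principle give $|p-D_h|\le n^{o(1)}\varepsilon^{\omega(z)}$. Fix $\kappa'>\kappa$. By Proposition 3, $\omega(z)\ge(4/\kappa')\log(1/|z|)$ for $|z|\le1$ in a fixed neighbourhood of $1$. There, Proposition 2(b) gives
$$|g(z)|\le n^{o(1)}|z|^{m_-},\qquad m_-=\min\Big\{2h,\ \frac4{\kappa'}\log\frac1\varepsilon\Big\}.$$

Average the subharmonic function $y\mapsto\log|g(e^y)|$ over a small fixed circle $|y|=\delta$. This gives
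$$0\le\log|g(1)|\le o(\log n)+\frac\delta\pi(m_+-m_-).$$
Hence $m_+\ge m_--o(\log n)$. If $m_-=2h$, then $\varepsilon^2\ge c^hn^{-1-o(1)}\ge s^{-1}n^{-o(1)}$. Otherwise, rearranging gives $\varepsilon^2\ge n^{-\kappa'/(\kappa'+\log c)-o(1)}$. Let $\kappa'\downarrow\kappa$. ∎

### Proof of Theorem 1, part 2

We first bound (3) by duality, and then treat the sampling error. For a signed measure $\gamma$ on $I$, write $\|\gamma\|$ for its total variation, $\gamma_j=\int z^jd\gamma$ for its moments, and $F(z)=\int(z-y)^{-1}d\gamma(y)$ for its Cauchy transform.

**Proposition 4.** *Let $0<\kappa_1<\kappa$. There are $t\in(\max\{\sqrt\theta,c^{-1/4}\},1)$ and $C$ such that*
$$\Big|\int U\,d\gamma\Big|\le Ct^{-m}\Big(\sum_{j<m}|\gamma_j|+e^{-\kappa_1m/4}\Big)\max_{|z|=t}|U|$$
*whenever $m\ge1$, $\|\gamma\|\le1$ and $U$ is analytic near $\{|z|\le t\}$.*

*Proof.* By Proposition 3, we can choose a small $\delta>0$, and then $t$ near $1$, so that on $|z|=t$,
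$$\frac{\omega(z)}{1-\delta}\le q:=\frac4{\kappa_1}\log\frac1t<1.$$
Let $E$ be the quantity in parentheses in the statement, so that $t^m\le E^q$. Put $X=t^m\max_{|z|=t}|F|$.

The function $z^mF(z)-\sum_{j<m}\gamma_jz^{m-1-j}$ is analytic off $I$ and vanishes at infinity. Its modulus is at most $X+E$ on $|z|=t$, hence also on $|z|=1$. So $|F|\le X+2E$ on the unit circle.

On $\{\omega\le1-\delta\}$ we have $|F|\le C_0$ for a constant $C_0\ge1$. The maximum principle for $\log|F|$ in this region gives, on $|z|=t$,
$$|F|\le C_0^q\min(C_0,X+2E)^{1-q}.$$
Therefore $X\le C_0E^q(X+2E)^{1-q}$, which forces $X\le(3C_0)^{1/q}E$. Conclude with Cauchy's formula $\int U\,d\gamma=(2\pi i)^{-1}\oint_{|z|=t}UF\,dz$. ∎

**Proposition 5.** *Let $0<\kappa'<\kappa$. For all large $k$ and all $h>k$, the minimum of (3) is at most $C\eta^2e^{-\kappa'k/2}$, and a minimizer has $\operatorname{tr}\Lambda\le2$.*

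*Proof.* At $x=0$, the expression in (3) is $\eta^2|\operatorname{tr}\Lambda-1|$. So a minimizer exists, and the trace bound follows from the first claim. Put $\varepsilon_0=e^{-\kappa'k/2}$ and
$$T(z)=\frac{1-z^2}{1-x^2}\big\{D_k(x)+\eta^{-2}(D_h(x)-D_k(x))\big\}.$$
It suffices to show that the uniform distance on $I$ from $T$ to the cone $\{\operatorname{tr}(\Lambda H):\Lambda\succeq0\}$ is at most $\varepsilon_0$. By the Hahn–Banach theorem, this distance is the supremum of $-\int T\,d\gamma$ over all $\gamma$ such that $\|\gamma\|\le1$ and
$$\Gamma=(\gamma_{|i-j|}-\gamma_{i+j+2})_{0\le i,j\le k}\succeq0.$$
Fix such a $\gamma$ with $\int T\,d\gamma<0$.

Apply Proposition 4 with $\kappa_1\in(\kappa',\kappa)$ and $m=\lceil2k\kappa'/\kappa_1\rceil$. Put
$$\gamma_*=\max_{j\le2k+2}|\gamma_j|,\qquad\tau=k^5t^{2k-m}(\gamma_*+\varepsilon_0).$$
The factor $t^{2k-m}$ is exponentially small in $k$. Every function analytic near $\{|z|\le t\}$ that is $O(k^4t^{2k})$ on $|z|=t$ has $\gamma$-integral $O(\tau)$. In particular, $\gamma_{2k+1}$ and $\gamma_{2k+2}$ are $O(\tau)$.

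Let $b=c^{-1/2}\le t^2$. For $l\in\{k-2,k-1,k\}$, let the vector $\phi_l$ have entries $b^{l-i}$ for $i\le l$ and zero for $i>l$. On $|z|=t$,
$$\phi_l^\top H(z)\phi_l=\sum_{i,j\le l}b^{i+j}z^{|i-j|}-z^2\Big(\sum_{i\le l}b^{l-i}z^i\Big)^2=\frac1{1-b^2}\cdot\frac{1+x}{1-x}+O(t^{2k}).$$
On the same circle, $T=(1+x)/(1-x)+O(k^4t^{2k})$ by Proposition 2(b). Hence
$$0\le(1-b^2)\,\phi_l^\top\Gamma\phi_l=\int T\,d\gamma+O(\tau).$$
Since the integral is negative, we obtain
$$-\int T\,d\gamma\le C\tau,\qquad\phi_l^\top\Gamma\phi_l\le C\tau.\tag{8}$$

The $l$th coordinate vector is $\phi_l-b\phi_{l-1}$, so $\Gamma_{kk}$ and $\Gamma_{k-1,k-1}$ are at most $C\tau$. All diagonal entries are at most $2\gamma_*$. By positive semidefiniteness, every entry in the last two rows of $\Gamma$ is $O(\sqrt{\gamma_*\tau})$. Written in terms of moments, this says that
$$|\gamma_j-\gamma_{2k+2-j}|\le C\sqrt{\gamma_*\tau}\quad(0\le j\le2k+2),\qquad|\gamma_j-\gamma_{2k-j}|\le C\sqrt{\gamma_*\tau}\quad(0\le j\le2k).$$
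Composing the two reflections gives $|\gamma_j-\gamma_{j+2}|\le C\sqrt{\gamma_*\tau}$ for $j\le2k$. Moving in steps of two to $2k+1$ or $2k+2$, we get $\gamma_*\le C\tau+Ck\sqrt{\gamma_*\tau}$. Thus
$$\gamma_*\le Ck^2\tau=o(1)(\gamma_*+\varepsilon_0).$$
For large $k$ this implies $\gamma_*\le\varepsilon_0$, and so $\tau=o(\varepsilon_0)$. The first inequality in (8) finishes the proof. ∎

*The weights.* Let $B_u=\mathrm E_*W_u=1+e_u-\bar e$. These numbers depend only on the wave and sum to $n$. Since $\operatorname{tr}\Lambda\le2$, at depth $i$ in a block we have $e_u\le C\eta\sqrt k\,c^{(k-i)/2}$. So $\bar e\le C\eta\sqrt k\to0$. If $k<h$, then $\chi^2\le(1-k^{-4})/(1-c^{-k-1})\le1$ for large $n$. If $k=h$, then $\chi=1$. Hence $W_u\ge1/4$ for large $n$.

Write $\tilde g=n^{-1}\sum_uB_ug_u$. For $g=f$ and $g=w-1$, Proposition 1(a), applied wave by wave, gives
$$\|\tilde g-\bar g\|_4\le C\eta k^{3/2}n^{-1/2}=o(n^{-1/2}).\tag{9}$$

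*The linear statistic.* The construction gives
$$Q(y):=\frac1n\operatorname{Var}_*\Big(\sum_uW_uy_u\Big)=\frac{1-\eta^2}{Jr_k}\sum_vS_v(y)^2+\eta^2Q_\Lambda(y).$$
By Propositions 2(d) and 5, $\mathrm E\,Q(f)$ differs from $\int D_h\,d\nu$ by at most $Ce^{-\kappa'k/2}$. The difference is zero if $k=h$.

By Proposition 1, the first term of $Q(f)$ has standard deviation $O(J^{-1/2})$. Grouping blocks by recruiter shows likewise that the second has standard deviation $O(\eta^2kJ^{-1/2})$. With (2), this gives
$$\|Q(f)-\sigma_n^2\|_2\le C\rho,\qquad\rho=J^{-1/2}+e^{-\kappa'k/2}\mathbf 1\{k<h\}.\tag{10}$$

*The ratio.* Put $\tilde\mu=\mu+\tilde f/\tilde w$ and $y=f-(\tilde\mu-\mu)w$. Let $y^*=n^{-1}\sum_uW_uy_u$ and $w^*=n^{-1}\sum_uW_uw_u$. Then $\mathrm E_*y^*=0$, $w^*\ge1/(4\Delta)$, and
$$\hat\mu^*-\tilde\mu=\frac{y^*}{\tilde w}-\frac{y^*(w^*-\tilde w)}{\tilde w\,w^*}.\tag{11}$$
For every sample, $Q(w)\le Cc^k$, so $\operatorname{Var}_*w^*\le C/J$.

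Both $y^*$ and $w^*-\tilde w$ are linear in independent centred variables of bounded kurtosis. Their conditional $L^4$ norms are therefore at most $C$ times their conditional $L^2$ norms. By Cauchy–Schwarz in (11),
$$n\hat v=\tilde w^{-2}Q(y)\{1+O(J^{-1/2})\},$$
with a deterministic constant.

Since $Q^{1/2}$ is a seminorm, (9) and Proposition 1(a) give
$$\|Q(y)^{1/2}-Q(f)^{1/2}\|_4\le Cc^{k/2}\|\tilde\mu-\mu\|_4\le CJ^{-1/2}.$$
Together with (10), this yields $\|Q(y)-\sigma_n^2\|_2\le C\rho$. Also, $\tilde w$ is bounded above and below, and $\|\tilde w-1\|_2\le Cn^{-1/2}$. Hence $\mathcal R(\hat v)\le C\rho^2$.

If $k=h$, then $\rho^2=1/s$ and $s\ge n^\beta/2$. If $k<h$, then $s\le J\asymp n^\beta$ and $e^{-\kappa'k}\asymp n^{-\beta\kappa'/\kappa}$. Let $\kappa'\uparrow\kappa$. ∎

### Proof of Corollary 1

In both cases $J\to\infty$. By (9), $\sqrt n(\tilde\mu-\hat\mu)\to0$ in probability. The correction contributes conditional variance $\eta^2Q_\Lambda(y)=o_P(1)$ to $\sqrt n\,y^*$. So (11) gives
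$$\sqrt n(\hat\mu^*-\hat\mu)=\chi n^{-1/2}\sum_v\zeta_vS_v(y)+o_P(1).$$
The main term has conditional variance $\sigma_n^2+o_P(1)$, and $n^{-2}\sum_v\mathrm E\,S_v(y)^4\le C/J$. By Lyapunov's theorem, its conditional law is asymptotically $N(0,\sigma_n^2)$.

It remains to prove the same for $\sqrt n\,\bar f$. If $k=h$, apply Lyapunov's theorem to the independent trees. If $k<h$, then $k\to\infty$ and
$$|\mathrm E\{S_v(f)\mid X_v\}|\le C\sum_{i\le k}(c\lambda)^i=o(c^{k/2}).$$
By Proposition 1, these conditional means and the respondents outside the blocks contribute $o(1)$ to $\sqrt n\,\bar f$ in $L^2$. Given wave $h-k$, the conditionally centred block totals are independent. Their total conditional variance, divided by $n$, is $\sigma_n^2+o_P(1)$ by Proposition 1(b). Proposition 1(a) verifies Lyapunov's condition. Pólya's theorem completes the proof. ∎

### Proof of Corollary 2

For (a), the matrix $K=\sum_la_lK_l$ has trace norm at most
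$$\sum_l|a_l|\operatorname{tr}K_l=4\sum_l|a_l|\,\mathrm E_0(n\hat v_l)\le n^{o(1)}.$$
The proof of Theorem 1, part 1, therefore applies unchanged. For (b), the class $\mathcal G$ grows with $\lambda$, and $\beta\to0$ as $\theta\uparrow1$. ∎

### Proof of Theorem 2

*The estimator.* For $0\le\ell\le2h-2$, take blocks of height $j=\lceil\ell/2\rceil$ and put $i=\lfloor\ell/2\rfloor$. Reading entries with index $-1$ as zero, we have
$$A_{ij}(x)-A_{i-1,j-1}(x)=(1-x^2)z^\ell.$$
So there is a form $Q^{(\ell)}=Q_\Lambda$, where $\Lambda$ has at most four nonzero entries, such that $\mathrm E\,Q^{(\ell)}(f)=\int(1-x^2)z^\ell d\nu$. By Proposition 1, its standard deviation is at most $Cc^{\ell/4}n^{-1/2}$.

Let $Q=\sum_\ell a_\ell Q^{(\ell)}$, where the coefficients attain
$$\rho=\min_{(a_\ell)}\Big\{\sup_{z\in I}\Big|\sum_\ell a_\ell z^\ell-\frac{D_h(x)}{1-x^2}\Big|+n^{-1/2}\sum_\ell|a_\ell|c^{\ell/4}\Big\}.$$
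Apply this form to the observed residuals:
$$n\hat v=Q\big((Z-\hat\mu)w/\bar w\big)=\bar w^{-2}\{Q(f)-2(\hat\mu-\mu)Q(f,w)+(\hat\mu-\mu)^2Q(w)\},$$
where $Q(\cdot,\cdot)$ is the associated bilinear form. We have $\|Q(f)-\int D_h\,d\nu\|_2\le C\rho$. Adding a constant to the data does not change $Q$, so the same argument applies to $w$ and $f+w$. Hence $Q(w)$ and $Q(f,w)$ are within $C\rho$, in $L^2$, of bounded constants. It follows that $\mathcal R(\hat v)\le C(\rho^2+1/n)$.

*The rate.* By duality, $\rho$ is the supremum of $\int D_h(x)(1-x^2)^{-1}d\gamma$ over measures with $\|\gamma\|\le1$ and $|\gamma_\ell|\le n^{-1/2}c^{\ell/4}$ for $\ell\le2h-2$. Since $s$ is fixed, the expansion $F(z)=\sum_\ell\gamma_\ell z^{-\ell-1}$ gives
$$|F|\le2hn^{-1/2}+Cc^{-h/2}\le Chn^{-1/2}\qquad(|z|=c^{1/4}).$$
For small $\delta>0$, we have $|F|\le C_\delta$ on $\{\Omega=\delta\}$. The maximum principle gives $|F|\le C_\delta'(hn^{-1/2})^{\alpha-\delta}$ on the unit circle. Cauchy's formula on that circle and Proposition 2(a) now yield $\rho\le n^{-\alpha/2+o(1)}$.

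*Comparison of exponents.* Define
$$\psi(z)=\begin{cases}\beta\{1-\omega(z)\},&|z|\le1,\\[2pt] \beta+4(1-\beta)\log|z|/\log c,&1\le|z|\le c^{1/4}.\end{cases}$$
This function is continuous and has the same boundary values as $\Omega$. On the unit circle, its radial derivative from outside is $4(1-\beta)/\log c=4\beta/\kappa$. By Proposition 3, its radial derivative from inside is at most this value, and strictly smaller except at $\pm1$. So $\psi$ is subharmonic off $I$ but not harmonic. The strong maximum principle gives $\Omega>\psi=\beta$ on the unit circle, so $\alpha>\beta$.

Finally, $\Omega$ dominates the Green function $\log|(z+\sqrt{z^2-\theta})/\sqrt\theta|$ of $\mathbb C\setminus I$, divided by its maximum on $|z|=c^{1/4}$. The level curves of this function are confocal ellipses, so
$$\alpha\ge\frac{\log\{(1+\sqrt{1-\theta})/\sqrt\theta\}}{\log\{(c^{1/4}+\sqrt{c^{1/2}+\theta})/\sqrt\theta\}}.$$
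This is of order $\sqrt{1-\theta}$ as $\theta\uparrow1$. The statement about $\beta$ follows from $\operatorname{AGM}(1,1)=1$. ∎
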